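# A Sharp Sample Threshold for Planted Biclique Detection with Gaussian Boson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Gaussian Boson Sampling (GBS) samples are needed to detect a $K\times K$ biclique planted in an $n\times n$ random graph of density $p$. Chen, Massoulié and Towsley proved a Gaussian limit for the sampling weights of finitely many nodes, concluded that ranking nodes by frequency fails for $K=o(\sqrt n)$, and left other statistics open. We extend their theorem to a quantitative expansion for the weight of any bounded set of nodes, and use it to treat all statistics of the samples. For samples of $\Theta(\sqrt n)$ photons and $\ln n\ll K\ll\sqrt n/\ln^2 n$, there is a sharp threshold at
$$T^*=\Big(\frac{p}{1-p}\Big)^2\frac{n^2\ln(n/K)}{K}$$
samples. Below it, no test on the samples has a nonvanishing advantage, whatever its running time. Above it, an exhaustive scan of pair frequencies detects the biclique and recovers almost all of it. No hardness conjecture is used.

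## I. Introduction

The *planted biclique problem* asks whether a random bipartite graph hides a complete $K\times K$ subgraph. As with planted clique [2], spectral methods succeed when $K$ is a large multiple of $\sqrt n$ [3]. For $\ln n\ll K\ll\sqrt n$ the hidden subgraph can be found by exhaustive search, but no efficient method is known or expected [4].

*Gaussian Boson Sampling* [5] can be programmed to output subgraphs with probability proportional to the square of their number of perfect matchings. This makes it a candidate tool for finding dense subgraphs [6]. Chen, Massoulié and Towsley [1] analyzed it on planted bicliques through the *weight* of a node, which is proportional to the probability that the node is sampled. Their main theorem states that the joint moments of finitely many centered and rescaled weights are Gaussian up to $o(1)$. The planted bias is smaller than these fluctuations when $K=o(\sqrt n)$. They ask whether other statistics of the samples do better.

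Following [7, 8], Anand et al. [9] have since given a classical polynomial-time sampler for the GBS distribution of any graph. This excludes an exponential speedup, but does not say how much information the samples carry. Such information bounds are known in other access models. For edge queries the answer is $n^2/K^2$ up to logarithmic factors [10, 11]. For copies of a binary phase state and a clique of size $n^{1/2-\varepsilon}$, Havlicek, Docter and Khot [12] prove a lower bound $\Omega(n^{1+2\varepsilon}\ln^2n)$ and an upper bound $O(n^2)$.

We therefore ask: *how many GBS samples does the best possible test need?* Our results, for samples of $2m$ photons, are as follows.

1. The weight of a bounded set of nodes is an explicit linear function of the edges, up to an error controlled in $L^q$ (Theorem 3). This gives the moment formula of [1] with error $O(n^{-1/2})$ and for every $m=O(\sqrt n)$ (Corollary 4).

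2. The expansion holds for all nodes and pairs simultaneously. Node weights reproduce degrees, while pair weights reveal individual edges (Proposition 5).

3. For $\ln n\ll K\ll m/\ln^2n$, detection and recovery have an all-or-nothing transition at $T^*$ samples, a value that does not depend on $m$ (Theorem 7). For the remaining $K=o(m)$, our bounds differ by at most a factor $O(\ln n)$.

Several ingredients come from earlier work. Orthogonal expansions of matching counts appear in [13, 14]. The scan test and the truncated second moment follow Butucea and Ingster's treatment of Gaussian submatrices [15]; see [16, 17] for recovery and all-or-nothing thresholds. Lemma 2 is a form of Lindeberg's replacement method [18]. Pair correlations were proposed for benchmarking GBS in [19]. The difficulty specific to our setting is that every sample depends nonlinearly on the same hidden graph.

Section II fixes the model and Section III introduces the statistics and tools. Section IV states the results, which are discussed in Sections V and VI. The appendices contain the proofs.

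## II. Background and Problem Setup

Throughout, $p\in(0,1)$ and $C_0>0$ are fixed, $n$ is large, and $a\ll b$ means $a=o(b)$. Constants $C$ and $O(\cdot)$ depend only on fixed quantities. We write $(m)_k=m!/(m-k)!$.

### A. Planted Biclique Problem

Let $|V|=|V'|=n$, and let $G$ contain each pair $e=uv\in V\times V'$ independently with probability $p$. A *rectangle* is a product of a subset of $V$ (its rows) and a subset of $V'$ (its columns). For a $K\times K$ rectangle $S$, the planted graph is $G^S=G\cup S$. We write $V(H)$ for the set of nodes covered by a set of pairs $H$.

For a graph with edge indicators $\xi_e$, put
$$x_e=\frac{\xi_e}{p}-1,\qquad x^H=\prod_{e\in H}x_e,\qquad x(H)=\sum_{e\in H}x_e,\qquad \theta=\frac{1-p}{p}.$$
An unplanted $x_e$ has mean $0$ and variance $\theta$. A planted one equals $\theta$.

### B. Gaussian Boson Sampling

We use the idealized model of [1], post-selected on collision-free outcomes with $2m$ photons, where $m\le C_0\sqrt n$. A sample is a pair of $m$-sets $A\subset V$, $B\subset V'$ with law
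$$\mu(A,B)\propto Y(A,B)^2,\qquad Y(A,B)=\frac1{m!}\sum_\sigma\prod_{e\in\sigma}(1+x_e).$$
Here $\sigma$ ranges over the perfect matchings of $A\times B$. If $Y\equiv0$ we take $\mu$ to be uniform.

The observer receives $T$ independent samples from one graph and has no other access to it. Under $\mathbb P_0$ the graph is $G$. Under $\mathbb P_1$ it is $G^S$ with $S$ uniform. We set
$$\rho=\frac mn,\qquad \kappa=K\rho,\qquad \tau=\frac{TK}{n^2},\qquad s=\frac{4T}{n^2},\qquad \Gamma=K\ln\frac nK .$$

## III. Methodology

### A. Weights of Sets and Pair Counts

Let $\langle\cdot\rangle$ denote the average over uniform $(A,B)$. For a set of nodes $I$, let $1_I$ indicate that $I\subset A\cup B$, and let $\langle\cdot\mid I\rangle$ be the average conditioned on this event. We treat a pair $e$ as a set of two nodes. The *weight* and the *inclusion probability* of $I$ are
$$W(I)=\langle Y^2\mid I\rangle,\qquad \mu(I)=\mathbb E_\mu 1_I=\langle 1_I\rangle\frac{W(I)}{W(\emptyset)}. \tag{1}$$
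For a single node, $W$ is the weight defined in [1].

Let $N_z$ and $N_e$ count the samples containing the node $z$ and the pair $e$. Our test compares each pair count with the value predicted by the node counts.

> **Algorithm 1: Pair scan with parameter $\varepsilon$.**
> 1. For every $K\times K$ rectangle $R$, compute $\Sigma(R)=\frac2m\sum_{uv\in R}(N_{uv}-N_uN_v/T)$.
> 2. Let $\hat S$ maximize $\Sigma$.
> 3. If $\Sigma(\hat S)\ge\theta sK^2/\sqrt{1+\varepsilon/2}$, output "planted" and $\hat S$. Otherwise output "not planted".

### B. Key Technical Tools

We use hypercontractivity [20, Theorem 10.21]: a polynomial $P$ of degree at most $k$ in independent $\mathrm{Ber}(p)$ variables satisfies
$$\|P\|_q\le\big(q/\min(p,1-p)\big)^{k/2}\|P\|_2\qquad(q\ge2). \tag{2}$$

The first lemma controls the coefficients of $W(I)$. It is proved in Appendix A.

**Lemma 1 (Two Random Matchings).** *Let $\sigma,\sigma'$ be independent uniform perfect matchings of $A\times B$, and let $J=|\sigma\cap\sigma'|$. There is $\gamma\in[1,2]$ with $\gamma=2+O(1/m)$ such that, for $e\in A\times B$ and nonempty $H\subset A\times B$,*
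$$\mathbb E\,p^{-J}=w:=\sum_{k=0}^m\frac{\theta^k}{k!},\qquad \mathbb E[p^{-J}1_{e\in\sigma\cup\sigma'}]=\frac{w\gamma}m,\qquad \mathbb E[p^{-J}1_{H\subset\sigma\cup\sigma'}]\le\Big(\frac Cm\Big)^{|H|}.$$

The second lemma turns estimates for one sample into multiplicative estimates for $T$ samples. For a finite set $E$ and $a<1$, call $F:\mathbb N^E\to(0,\infty)$ *$a$-smooth* if
$$F(N)=\prod_{e\in E}\varphi_e(N_e),\qquad \Big|\frac{\varphi_e(k+1)}{\varphi_e(k)}-1\Big|\le a\quad\text{for all }e,k.$$

**Lemma 2 (Replacement).** *Let $P,P'$ be finite measures on $\{0,1\}^E$. Suppose that $\int g\,dP\le e^\eta\int g\,dP'$ for every $g(\chi)=\prod_e(1+a_e\chi_e)$ with all $|a_e|\le a$. Then every $a$-smooth $F$ satisfies*
$$\int F(\chi^1+\dots+\chi^T)\,dP^{\otimes T}\le e^{T\eta}\int F(\chi^1+\dots+\chi^T)\,dP'^{\otimes T}.$$

*Proof.* When all but one of the $\chi^t$ are fixed, the integrand is a positive constant times such a $g$. Replace the $T$ factors one at a time. ∎

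## IV. Characterization of Weights and of the Sample Threshold

### A. Expansion of Weights

For a set $I$, put $\alpha_z=\langle1_z\mid I\rangle$. Thus $\alpha_z=1$ on $I$ and $\alpha_z\le\rho$ elsewhere. Put $\alpha_{uv}=\alpha_u\alpha_v$ and
$$\lambda(I)=\frac1m\sum_{e\in V\times V'}\alpha_ex_e .$$

**Theorem 3 (Linearization of Weights).** *Let $1\le m\le C_0\sqrt n$ and $0\le K\le C_0\sqrt n$. Fix $S$, and let $I$ have bounded size. In the graph $G^S$,*
$$\big\|W(I)-w-w\gamma\lambda(I)\big\|_q\le Cq/m^2\qquad(2\le q\le m/C).$$
*If $|I|\le1$, the left side is at most $Cq/n$ for $2\le q\le\sqrt n/C$.*

The case $K=0$ is the unplanted graph. The full proof is in Appendix B.

*Proof sketch.* The weight is a polynomial in $x$ whose monomials are unions of paths and cycles. We group them by shape, bound each group in $L^2$ using Lemma 1, and apply (2).

**Corollary 4 (Joint Moments with a Rate).** *In the setting of Theorem 3, let $Z(z)=\sqrt n\,(W(z)-\mathbb EW(z))$. For fixed $\ell$ and any nodes $z_1,\dots,z_\ell$,*
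$$\mathbb E\prod_{j=1}^\ell Z(z_j)=\sum_{\pi}\prod_{\{j,j'\}\in\pi}\theta w^2\gamma^2\Big(1_{z_j=z_{j'}}+\frac{m^2}n\Big)+O(n^{-1/2}),$$
*where $\pi$ ranges over the pairings of $\{1,\dots,\ell\}$.*

*Proof.* By Theorem 3, $Z(z)=\sum_{e\notin S}b^z_ex_e+O(n^{-1/2})$ in every fixed $L^q$. Here $b_e^z=w\gamma/\sqrt n$ if $z\in e$, and $b_e^z=w\gamma(m-1)/((n-1)\sqrt n)=O(1/n)$ otherwise. The covariances $\theta\sum_{e\notin S}b_e^zb_e^{z'}$ equal the displayed factors up to $O(n^{-1/2})$. Joint cumulants of these linear forms of order at least three are $O(n^{-1/2})$, since $\max_eb_e^z=O(n^{-1/2})$ and $\sum_e(b_e^z)^2=O(1)$. The moment–cumulant formula and Hölder's inequality finish the proof. ∎

For $m=\Theta(\sqrt n)$ we have $w\gamma=2e^\theta+O(n^{-1/2})$, so Corollary 4 contains [1, Theorem 3].

### B. Evaluation of Node and Pair Frequencies

Let $D_z=(\deg z-np)/(np)$. The next two results are proved in Appendices C and D.

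**Proposition 5.** *Let $\ln n\ll m\le C_0\sqrt n$ and $0\le K\le C_0\sqrt n$. With probability $1-o(1)$, the graph $G^S$ has the following properties.*

- **(T1)** *For every node, $D_z=O(\sqrt{\ln n/n})$ and $\mu(z)=\rho\,(1+\gamma D_z+O(\ln n/n))$.*
- **(T2)** *For every $uv\in V\times V'$, $\mu(uv)=\mu(u)\mu(v)\,(1+2x_{uv}/m+O(\ln n/m^2))$.*
- **(T3)** *For every $|I|\le8$, $\mu(I)=(1+O(1/m))\prod_{z\in I}\mu(z)$.*
- **(T4)** *$\langle Y^2\rangle\ge1/2$ and $\langle Y^4\rangle\le n$.*

We fix the implied constants and call such a graph *typical*. By (T1), the exact weights rank any two nodes as their degrees do, unless the degrees differ by $O(\ln n)$.

**Lemma 6 (Pair Counts Are Nearly Independent).** *Let $\ln n\ll K\ll m\le C_0\sqrt n$ and $a=O(1/m)$. Draw $T$ samples from a fixed typical graph, and let $N^\circ_e\sim\mathrm{Bin}(T,\mu(e))$ be independent.*

*(a) If $F$ is an $a$-smooth function of the pair counts in a rectangle with sides at most $2K$, then*
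$$\mathbb EF(N)=e^{O(Ta^2\kappa^3)}\,\mathbb EF(N^\circ).$$

*(b) If $F,F'$ are $a$-smooth functions of the pair counts in $K\times K$ rectangles $S,S'$ sharing $i$ rows and $j$ columns, then*
$$\mathbb E[FF']\le\exp\big(C\tau[\kappa(1+i+j)+ij/K]\big)\,\mathbb EF\,\mathbb EF'.$$

### C. Consequences for Detection and Recovery

**Theorem 7 (Sharp Sample Threshold).** *Fix $\varepsilon\in(0,1)$, let $\ln n\ll K\ll m\le C_0\sqrt n$, and put*
$$T^*=\frac{n^2\ln(n/K)}{\theta^2K}.$$

*(i) With $T=\lceil(1+\varepsilon)T^*\rceil$ samples, Algorithm 1 errs with probability $o(1)$ under both hypotheses. Under $\mathbb P_1$, with probability $1-o(1)$, the rectangle $\hat S$ contains all but $o(K)$ planted nodes.*

*(ii) Suppose $T\le(1-\varepsilon)T^*$ and $T\ll(n^2/K)\sqrt{m/K}$. Then the laws of the samples under $\mathbb P_0$ and $\mathbb P_1$ have total variation distance $o(1)$. Every estimator that outputs at most $2K$ nodes finds $o(K)$ planted nodes in expectation.*

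*If $K\ll m/\ln^2n$, the second condition in (ii) follows from the first.*

The full proof is in Appendices E and F.

*Proof sketch.* By (T2) and Lemma 6, the summands of $\Sigma(R)$ resemble independent $\mathcal N(sx_e,s)$ variables. The Gaussian threshold of [15] is then $\theta^2sK^2/2=2\Gamma$, which is $T=T^*$.

For the lower bound we give the observer an unplanted graph as side information. Revealing the actual graph before planting would give away too much: the squared signal per pair would grow from $\theta^2$ to $\mathbb E(\theta-x_e)^2=\theta^2+\theta$. We instead draw the revealed entries on $S$ with a small bias toward the observed counts, as if they had influenced the samples. The resulting likelihood ratio is close to a smooth function of the pair counts, and Lemma 6 bounds its truncated second moment.

**Remark 8.** Take $m=\Theta(\sqrt n)$ as in [1]. In the whole range $\ln n\ll K\ll\sqrt n$, part (ii) shows that $O(n^2/K)$ samples are useless. It applies in particular to every decision function of the empirical node frequencies.

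## V. Discussion

*Photon number.* A sample contains $m^2$ pairs, but an edge changes the probability of its pair by a relative amount of order $1/m$. These effects cancel, so within the range of the sharp threshold extra photons save no samples. By comparison, $O(n^2\ln^2n/K^2)$ chosen edge queries suffice for detection [10, 11], which is fewer by a factor of order $K/\ln n$.

*Running time.* Algorithm 1 is exhaustive. Part (i) shows that the samples contain the biclique, and does not contradict its conjectured computational hardness.

*Remaining questions.* We have not identified the threshold when $K$ is within a factor $\ln^2n$ of $m$. We also do not know how many samples are needed if only node counts are kept. Theorem 7(ii) does not cover observers who also read the graph, or devices programmed with a matrix other than the adjacency matrix.

## VI. Conclusion

The Gaussian limit of [1] comes from a linear expansion that holds for all bounded sets of nodes at once. For single nodes the expansion returns degrees, and for pairs it returns edges. For $\ln n\ll K\ll m/\ln^2 n$, a scan of pair frequencies attains the optimal number of samples, including its leading constant.

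## Appendix A: Proof of Lemma 1

Fix $\sigma$, condition $\sigma'$ to contain a matching $M'$, and put $m'=m-|M'|$. The rest of $\sigma'$ is a uniform perfect matching of an $m'\times m'$ rectangle, which contains at most $m'$ edges of $\sigma$. The number $J'$ of these edges that it uses satisfies
$$\mathbb E\binom{J'}k\le\binom{m'}k\frac1{(m')_k}=\frac1{k!}\qquad(k\le m'),$$
with equality if $M'=\emptyset$. Since $p^{-1}=1+\theta$, we obtain $\mathbb Ep^{-J}=w$ and $\mathbb E[p^{-J}\mid\sigma,\ M'\subset\sigma']\le p^{-|M'|}e^\theta$.

As $|\sigma\cup\sigma'|=2m-J$, symmetry gives the second formula with $\gamma=2-\mathbb E[Jp^{-J}]/(mw)$. The claims about $\gamma$ follow from $J\le m$ and $\mathbb E[Jp^{-J}]\le\mathbb E(2/p)^J=O(1)$.

For the third formula, take a union bound over the at most $2^{|H|}$ splittings of $H$ into disjoint matchings $M\subset\sigma$ and $M'\subset\sigma'$. Each has probability $1/((m)_{|M|}(m)_{|M'|})\le(e/m)^{|H|}$. ∎

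## Appendix B: Proof of Theorem 3

**Step 1: Expand the weight.** Since $(1+x_e)^2=(1+x_e)/p$,
$$Y^2=\mathbb E_{\sigma,\sigma'}\Big[p^{-J}\prod_{e\in\sigma\cup\sigma'}(1+x_e)\Big].$$
Hence $W(I)=\sum_Hc(H)x^H$, where $H$ has maximum degree at most two and at most $2m$ edges. Sampling without replacement gives $\langle1_{V(H)}\mid I\rangle\le\prod_{z\in V(H)}\alpha_z$. By Lemma 1,
$$c(\emptyset)=w,\qquad c(\{e\})=\frac{w\gamma\alpha_e}m,\qquad 0\le c(H)\le\Big(\frac Cm\Big)^{|H|}\prod_{z\in V(H)}\alpha_z\quad(H\neq\emptyset).$$
It remains to bound the terms with $|H|\ge2$.

**Step 2: Bound one shape.** The *shape* of $H$ is its isomorphism class when we record the side of each node, which nodes lie in $I$, and which edges lie in $S$. The components are paths and cycles. A shape with $k$ edges is therefore described by a word of length $O(k)$ over a fixed alphabet, and there are at most $C^k$ shapes.

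Fix a shape with $k$ edges and $v$ nodes outside $I$, and let $P$ be the sum of its terms. Represent each $H$ of this shape by one labeling of a fixed representative.

First sum over the labels of the nodes that meet only planted edges. These labels lie in $V(S)$. Such a node contributes at most $K\rho\le C_0m/\sqrt n$ if it is outside $I$, and at most $|I|$ otherwise.

What remains is a sum over labelings of the unplanted edges. Distinct monomials in these variables are orthogonal, and each arises from at most $k!$ labelings. By Cauchy–Schwarz, $\|P\|_2^2$ is at most $C^kk!$ times the sum over labelings of the squared coefficients. In that sum, each remaining node contributes at most $n\rho^2=m^2/n$ if it is outside $I$, and at most $|I|$ otherwise. Together with (2), this gives
$$\|P\|_q\le\Big(\frac{C\sqrt{qk}}m\Big)^k\Big(\frac m{\sqrt n}\Big)^v. \tag{B1}$$

**Step 3: Sum over shapes.** Since $v\le2k$ and $m\le C_0\sqrt n$, the total is at most $\sum_{k=2}^{2m}(C\sqrt{qk}/m)^k$. If $q/m$ is below a small constant, consecutive terms decrease by a factor of at least two. The sum is then $O(q/m^2)$.

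Now let $|I|\le1$. The graph $H$ has at least $k$ nodes, with equality only if it is a union of cycles. So either $v\ge k$, or $v=k-1$ and $k\ge4$. By (B1) the total is at most
$$\sum_{k=2}^{2m}\big(C\sqrt{qk/n}\big)^k+\sqrt n\sum_{k=4}^{2m}\big(C\sqrt{qk/n}\big)^k.$$
If $q/\sqrt n$ is below a small constant, this is $O(q/n+q^2/n^{3/2})=O(q/n)$. ∎

## Appendix C: Proof of Proposition 5

Apply Theorem 3 with $q=10\ln n$, Markov's inequality and a union bound. With probability $1-o(1)$, the remainder in that theorem is $O(\ln n/m^2)$ for all $|I|\le8$, and $O(\ln n/n)$ for all $|I|\le1$. By Hoeffding's inequality we may also assume that all $D_z=O(\sqrt{\ln n/n})$ and that $x(V\times V')=O(n\sqrt{\ln n})$. In particular $\lambda(\emptyset)=O(\sqrt{\ln n/n})$ and $W(\emptyset)\ge1/2$.

On $V$ we have $\alpha_u=a+(1-a)1_{u\in I}$ with $a=\rho+O(1/n)$, and $a=\rho$ if $I\cap V=\emptyset$. The same holds on $V'$. Multiplying out, and using $\sum_{e\ni z}x_e=nD_z$, gives
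$$\lambda(I)-\lambda(\emptyset)=\sum_{z\in I}D_z+\frac1m\sum_{e\subset I}x_e+O\Big(\frac{\sqrt{\ln n}}{m^2}\Big).$$
Therefore
$$\frac{W(I)}{W(\emptyset)}=1+\gamma\sum_{z\in I}D_z+\frac2m\sum_{e\subset I}x_e+O\Big(\frac{\ln n}{m^2}\Big).$$
When $|I|=1$, both error terms hold with $n$ in place of $m^2$. Finally, $\langle1_I\rangle=(1+O(1/m))\rho^{|I|}$, with no error for a node or a pair in $V\times V'$. Now (1) yields (T1)–(T3).

In the unplanted graph, $Y=\sum_Mx^M/(m)_{|M|}$, summed over the matchings of $A\times B$. There are $(m)_k^2/k!$ matchings of size $k$, so the part of degree $k$ has squared $L^2$ norm $\theta^k/k!$. By (2), $\|Y\|_4\le C$.

If $A$ contains $i$ planted rows, then filling those rows completely bounds the planted $Y$ by $p^{-i}$ times a conditional expectation of the unplanted $Y$. Thus
$$\mathbb E\langle Y^4\rangle\le C\langle p^{-4i}\rangle\le C(1+p^{-4}\rho)^K=O(1).$$
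Markov's inequality gives (T4). ∎

## Appendix D: Proof of Lemma 6

Note that $\kappa\le C_0^2K/m\to0$.

**Step 1: Bound the moments of one sample.** Let $R$ be a rectangle with sides at most $2K$, and put $X=|R\cap(A\times B)|$. We claim that for fixed $c>0$ and $|I|\le8$, under either $\mu$ or the uniform law,
$$\mathbb E[1_I\,e^{cX/m}]\le C\rho^{|I|}. \tag{D1}$$

On $\{X\le m\}$ this follows from (T1) and (T3), or directly for the uniform law. Let $\zeta$ be the number of sampled nodes in $V(R)$. Then $cX/m\le2cK\zeta/m\le\zeta$, and $X>m$ implies $\zeta>\sqrt m$. Under the uniform law, $\zeta\ge k$ has probability at most $(4\kappa)^k$. By (T4) and Cauchy–Schwarz, the event $\{X>m\}$ contributes at most
$$2\sqrt n\,\Big(\sum_{k>\sqrt m}(4e^2\kappa)^k\Big)^{1/2}.$$
This is smaller than every fixed power of $1/n$. Indeed, either $m\ge n^{1/4}$ and $\kappa\to0$, or $\kappa\le m^2/n\le n^{-1/2}$ and $m\to\infty$. This proves (D1).

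For bounded $I$ we have $\sum_{e\in R}\rho^{|e\setminus I|}\le(|I|+2\kappa)^2=O(1)$. Expanding $X=\sum_{e\in R}1_e$ in (D1) therefore gives
$$\mathbb E[X^4e^{cX/m}]\le C\kappa^2,\qquad \mathbb E[X(X-1)e^{cX/m}]\le C\kappa^3. \tag{D2}$$
For $|a_e|\le a$, write
$$g=\prod_{e\in R}(1+a_e1_e)=1+\sum_{e\in R}a_e1_e+g_2 .$$
Then
$$|g-1|\le aXe^{aX},\qquad |g_2|\le a^2X(X-1)e^{aX}. \tag{D3}$$
In particular $\mathbb E_\mu g=1+o(1)$.

**Step 2: Prove (a).** By (D2) and (D3),
$$\mathbb E_\mu g=1+\sum_ea_e\mu(e)+O(a^2\kappa^3)=\prod_e(1+a_e\mu(e))+O(a^2\kappa^3).$$
The product is the mean of $g$ under independent $\mathrm{Ber}(\mu(e))$ indicators. Apply Lemma 2 in both directions.

**Step 3: Prove (b).** Let $g,g'$ be such products on $S,S'$, with corresponding $X,X'$. Put
$$\Xi=\kappa^4/m+(i+j)K^2\rho^3+ij\rho^2.$$
For $e\in S$ and $f\in S'$, (T3) shows that $\mathrm{Cov}(1_e,1_f)$ is $O(\rho^4/m)$, $O(\rho^3)$ or $O(\rho^2)$ according as $e,f$ share zero, one or two nodes. There are at most $K^4$, $(i+j)K^2$ and $ij$ such choices. So the linear parts of $g,g'$ have covariance $O(\Xi/m^2)$.

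Applying (D1) to a rectangle containing $S\cup S'$ gives
$$\mathbb E[X^2X'e^{a(X+X')}]\le C\sum_{e\in S,\,f\in S'}\rho^{|e\cup f|}\le Cm\,\Xi .$$
The same holds with $X,X'$ exchanged. By (D2) and (D3), the covariance terms involving $g_2$ or $g_2'$ are thus $O(m^{-3}(m\Xi+\kappa^4))$. Hence $\mathbb E[gg']\le e^{C\Xi/m^2}\,\mathbb Eg\,\mathbb Eg'$.

Apply Lemma 2 on the disjoint union of $S$ and $S'$. Under $P$ both blocks of indicators come from one sample, and under $P'$ they come from independent samples. The claim follows from
$$T\Xi/m^2=\tau\big[\kappa K^2/n+(i+j)\kappa+ij/K\big].\qquad∎$$

## Appendix E: Proof of Theorem 7(i)

Here $\theta^2sK^2/2=(2+2\varepsilon+o(1))\Gamma$. Put $y_e=\frac2m(N_e-T\mu(e))$ and $y(E)=\sum_{e\in E}y_e$. Under $\mathbb P_0$, set $S=\emptyset$.

**Step 1: Simplify the statistic.** With probability $1-o(1)$ the graph is typical and, by Hoeffding's inequality and a union bound,
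$$x(R\setminus S)=O(K^{3/2}\sqrt{\ln n})=o(K^2)$$
for all $K\times K$ rectangles $R$. Fix such a graph.

By Chernoff's bound, with probability $1-o(1)$ every $N_z$ equals $T\mu(z)$ up to relative error
$$O\big(\sqrt{\ln n/(T\rho)}\big)=O(\sqrt\kappa/m)=o(1/m).$$
By (T2), the summand of $\Sigma(R)$ at $e$ is then $y_e+sx_e+o(s)$. Uniformly in $R$,
$$\Sigma(R)=y(R)+\theta s|R\cap S|+o(\Gamma). \tag{E1}$$

We have $T\kappa^3/m^2=\tau K\kappa=o(\Gamma)$. So for fixed real $t$ and any subset $E$ of a $K\times K$ rectangle, Lemma 6(a) gives
$$\ln\mathbb Ee^{ty(E)}\le\sum_{e\in E}T\mu(e)\Big(e^{2t/m}-1-\frac{2t}m\Big)+o(\Gamma)\le\frac{t^2s|E|}2+o(\Gamma). \tag{E2}$$
The rectangle $S$ has at most $4^K=e^{o(\Gamma)}$ subrectangles. Taking $|t|$ small in (E2) shows that
$$\max_{R\subset S}|y(R)|=o(\Gamma)\quad\text{in probability}. \tag{E3}$$

**Step 2: Prove detection.** Let $t=\theta/\sqrt{1+\varepsilon/2}$. Under $\mathbb P_1$, (E1) and (E3) give $\Sigma(S)=\theta sK^2+o(\Gamma)>tsK^2$.

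Under $\mathbb P_0$, (E2) bounds the probability that $y(R)\ge tsK^2-o(\Gamma)$ by
$$\exp\Big(-\frac{2(1+\varepsilon)}{1+\varepsilon/2}\,\Gamma+o(\Gamma)\Big).$$
There are $\binom nK^2\le e^{2\Gamma+2K}$ rectangles, so a union bound applies.

**Step 3: Prove recovery.** Fix $\eta>0$. Let $R$ share $i$ rows and $j$ columns with $S$, and suppose $d=2K-i-j\ge\eta K$. By (E1) and (E3), $\Sigma(R)\ge\Sigma(S)$ forces
$$y(R\setminus S)\ge\theta s(K^2-ij)-o(\Gamma).$$
We have $2(K^2-ij)\ge Kd$. By (E2) with $t=\theta$, this event has probability at most $(K/n)^{(1+\varepsilon)d}e^{o(\Gamma)}$.

The number of such $R$ is at most $4^K\binom n{K-i}\binom n{K-j}\le(n/K)^de^{O(K)}$. Summing over $i,j$ gives $e^{-\varepsilon\eta\Gamma+o(\Gamma)}\to0$. ∎

## Appendix F: Proof of Theorem 7(ii)

Extra samples only help the observer, and $T=\lceil n^2/K\rceil$ satisfies the hypotheses. So we may assume $\tau\ge1$. Then
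$$\theta^2\tau\le(1-\varepsilon)\ln\frac nK,\qquad \frac{\tau^2K}m\to0,\qquad \tau^2\kappa\to0,\qquad s\to0,\qquad sm^2\to\infty .$$
Choose $\omega\to\infty$ so slowly that $b:=\omega\sqrt s\to0$ and $\omega^2\tau^2\kappa\to0$.

In this appendix $x,Y,W,\mu$ refer to the unplanted graph $G$, and $Y',W',\mu'$ refer to $G^S$. We write $\mu^T$ for $\mu^{\otimes T}$. For $e\in S$, put $\delta_e=\theta-x_e\in[0,1/p]$. In Steps 1 and 2 the rectangle $S$ is fixed. By symmetry, the estimates there do not depend on it.

### Step 1: Construct the side information

For $e\in S$, clip the function $k\mapsto\frac2m(k-T\mu'(e))$ to $[-b,b]$ and subtract its mean under $\mathrm{Bin}(T,\mu'(e))$. Call the result $h_e$. It is determined by $G^S$, satisfies $|h_e|\le2b$, and has increments in $[0,2/m]$. Define
$$Q=\prod_{e\in S}\big(1+x_eh_e(N_e)\big),\qquad \Lambda(G)=\int Q\,d\mu'^T .$$
The function $Q$ is positive and $O(1/m)$-smooth.

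The variables $(x_e)_{e\in S}$ are independent, centered, and independent of $G^S$. Averaging $Q$ over them gives $1$. Therefore
$$\mathbb P(G)\cdot Q\cdot\mu'^T \tag{F1}$$
is a probability law for $G$ and the samples. Under it, the samples have exactly their law under $\mathbb P_1$ given $S$.

We have $\mathbb E[\Lambda\mid G^S]=1$. If $N,N'$ are independent count vectors drawn from $\mu'^T$, then
$$\mathbb E[\Lambda^2\mid G^S]=\mathbb E\prod_{e\in S}\big(1+\theta h_e(N_e)h_e(N'_e)\big).$$
For fixed $N'$, this product is $O(b/m)$-smooth in $N$, and its mean under independent binomials is $1$. When $G^S$ is typical, Lemma 6(a) bounds the expectation by
$$\exp\big(O(Tb^2\kappa^3/m^2)\big)=\exp\big(O(\omega^2\tau^2\kappa)\big)=1+o(1).$$
So $\Lambda\to1$ in probability. Since $\Lambda\ge0$ has mean one,
$$\mathbb E|\Lambda-1|\to0. \tag{F2}$$

### Step 2: Replace planting by an exponential tilt

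For one sample, put $X=\sum_{e\in S}1_e$ and $\Delta=\frac1m\sum_{e\in S}\delta_e1_e$, so that $0\le\Delta\le X/(pm)$. Let $\nu$ be the probability law proportional to $e^{2\Delta}\mu$. Define
$$\varphi_e(k)=c_e\,e^{2\delta_ek/m}\big(1+x_eh_e(k)\big),\qquad F_S=\prod_{e\in S}\varphi_e(N_e),\qquad L_S=\frac{F_S}{\int F_S\,d\mu^T},$$
where $c_e$ is chosen so that $\varphi_e$ has mean one under $\mathrm{Bin}(T,\mu(e))$. Then $L_S\mu^T$ is the normalization of $Q\nu^T$. We will prove
$$\mathbb E_G\big\|Q\mu'^T-L_S\mu^T\big\|_1\to0. \tag{F3}$$
Let $\mathcal T$ be the event that both $G$ and $G^S$ are typical.

**Step 2.a: Bound the Hellinger distance.** Fix $(A,B)$. For a matching $M$, let $Y^M$ be the analogue of $Y$ on $(A,B)$ with the nodes of $M$ removed, normalized by $(m-|M|)!$. Multilinearity gives
$$Y'=\sum_{M\subset S\cap(A\times B)}\frac{Y^M\prod_{e\in M}\delta_e}{(m)_{|M|}},$$
where the sum is over matchings.

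The orthogonal expansion in Appendix C gives $\mathbb EY^2=w$, $\mathbb E(Y^M)^2\le w$, and $\mathbb E[YY^{\{e\}}]=\sum_{k\le m}(1-k/m)\theta^k/k!$. Hence $\|Y-Y^{\{e\}}\|_2\le C/\sqrt m$.

Compare the terms with $|M|\le1$ with $Y(1+\Delta)$. Bound the other terms using $(m)_k\ge(m/e)^k$ and the fact that there are at most $\binom Xk$ of size $k$. This yields
$$\|Y'-Ye^\Delta\|_2\le CXm^{-3/2}+C(X/m)^2e^{CX/m}.$$
By (D2) for the uniform law, $\mathbb E\langle(Y'-Ye^\Delta)^2\rangle\le C\kappa^2/m^3$.

Let $d_H^2=\sum_{A,B}(\sqrt{\mu'}-\sqrt\nu)^2$. Then $d_H$ is the distance between the unit vectors in the directions of $Y'$ and $Ye^\Delta$. On $\mathcal T$ both of these functions have mean square at least $1/2$. Thus
$$\mathbb E[1_{\mathcal T}\,d_H^2]\le C\kappa^2/m^3. \tag{F4}$$

**Step 2.b: Compare pair probabilities.** Let $I$ be empty or a pair in $S$, so that $\sum_{f\in S}\alpha_f=O(1)$. The errors in the next two displays are in $L^1$ over $G$. Applying Theorem 3 to both graphs gives
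$$W'(I)=W(I)+\frac{2w}m\sum_{f\in S}\alpha_f\delta_f+O(m^{-2}).$$
Next, $|e^{2\Delta}-1-2\Delta|\le C(X/m)^2e^{CX/m}$. Using $\mathbb EY^2=w$ and (D1),
$$\langle Y^2e^{2\Delta}\mid I\rangle=W(I)+\frac2m\sum_{f\in S}\alpha_f\delta_f\,W(I\cup f)+O(m^{-2}).$$
Since $\|\lambda(I\cup f)\|_2=O(1/m)$, Theorem 3 gives $\|W(I\cup f)-w\|_2=O(1/m)$. So the two left sides differ by $O(m^{-2})$ in $L^1$.

Now $\mu'(e)=\rho^2W'(e)/W'(\emptyset)$ and $\nu(e)=\rho^2\langle Y^2e^{2\Delta}\mid e\rangle/\langle Y^2e^{2\Delta}\rangle$. On $\mathcal T$ the denominators are at least $1/2$ and $\mu'(e)=O(\rho^2)$. Hence
$$\mathbb E\Big[1_{\mathcal T}\sum_{e\in S}|\mu'(e)-\nu(e)|\Big]\le C\kappa^2/m^2. \tag{F5}$$

**Step 2.c: Pass to $T$ samples.** Work on $\mathcal T$. Since $\nu\le e^{2\Delta}\mu$, (D2) also holds for $\nu$. By Cauchy–Schwarz, for fixed $c$,
$$\sum_{A,B}|\mu'-\nu|\,(X/m)^2e^{cX/m}\le C\kappa d_H/m^2. \tag{F6}$$

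Let $g=\prod_{e\in S}(1+a_e1_e)$ with $a_e=O(1/m)$. We claim that its integrals against the three measures $\mu'$, $\nu$ and $\sqrt{\mu'\nu}$ differ by at most
$$\beta:=C\Big(\frac1m\sum_{e\in S}|\mu'(e)-\nu(e)|+\frac{\kappa d_H}{m^2}+d_H^2\Big).$$
For $\mu'$ and $\nu$ this follows from (D3) and (F6). For the third measure, write $2\sqrt{\mu'\nu}=\mu'+\nu-(\sqrt{\mu'}-\sqrt\nu)^2$. Then use (F6) together with
$$g\le C+C(X/m)^2e^{cX/m},\qquad (\sqrt{\mu'}-\sqrt\nu)^2\le|\mu'-\nu|.$$

By (F4) and (F5), $\mathbb E[1_{\mathcal T}T\beta]\le CT\kappa^2/m^3=C\tau K/m\to0$. Also $\int g\,d\mu'=1+o(1)$. Lemma 2 and (F2) now show that the integrals of $Q$ against the $T$-th powers of all three measures tend to $1$ in probability. Expanding the square gives
$$\sum Q\,\big(\sqrt{\mu'^T}-\sqrt{\nu^T}\big)^2\to0\quad\text{in probability}.$$
By Cauchy–Schwarz, $\|Q\mu'^T-Q\nu^T\|_1\to0$ in probability. So the norm in (F3) also tends to zero in probability. It is at most $\Lambda+1$, and (F2) yields (F3).

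By (F1) and (F3), it suffices to prove the theorem in the following experiment, where the observer also sees $G$. Under the null the samples have law $\mu^T$. Under the alternative, $S$ is uniform and independent of $G$, and the samples have law $L_S\mu^T$.

### Step 3: Truncate the likelihood ratio

Call $S$ *good* if $G^S$ is typical. With probability $1-o(1)$, the graph $G$ is typical and a fraction $1-o(1)$ of all $S$ are good. Fix such a $G$. From now on, expectations of functions of the samples are taken under $\mu^T$. Every use of Lemma 6(a) below costs a factor $e^{O(\tau K\kappa)}=e^{o(\Gamma)}$.

Let $S$ be good, let $e\in S$, and put $y=\frac2m(N_e^\circ-T\mu(e))$. This variable has variance $(1+o(1))s$. Since $sm^2\to\infty$, the variable $y/\sqrt s$ has bounded exponential moments of every fixed order.

Degrees in $G$ and $G^S$ differ by at most $K$. So (T1) and (T2) give $\mu'(e)-\mu(e)=O(\rho^2/m)$, and the quantity clipped in $h_e$ is $y+O(s)$. The centering constant in $h_e$ is $O(s/b)=o(\sqrt s)$. Using $\delta_e+x_e=\theta$ and $b\to0$, we obtain
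$$\ln\varphi_e(N_e^\circ)=\text{const}+\theta y+O\big(|y|1_{|y|>b}\big)+o\big(|y|+\sqrt s\big).$$
As $b/\sqrt s\to\infty$, this has variance $(1+o(1))\theta^2s$. It differs from its mean by $O(|y|+\sqrt s)$. Expand its log-moment generating function to second order at $1$ and at $1+t$, and use $\mathbb E\varphi_e(N_e^\circ)=1$. For fixed $t>0$, uniformly in $S$ and $e$, this gives
$$\ln\mathbb E\,\varphi_e(N_e^\circ)^{1+t}=\tfrac12t(1+t)\theta^2s+o(s). \tag{F7}$$

Fix $\eta'>0$. Let $\mathcal E_S$ be the event that every subrectangle $R\subset S$ satisfies
$$\sum_{e\in R}\ln\varphi_e(N_e)\le\tfrac12\theta^2s|R|+\eta'\Gamma .$$
By Markov's inequality, Lemma 6(a) and (F7), a given $R$ violates this under $L_S\mu^T$ with probability at most
$$\exp\big(\tfrac12t^2\theta^2s|R|-t\eta'\Gamma+o(\Gamma)\big)\le\exp\big((2t^2-t\eta'+o(1))\Gamma\big).$$
Take $t=\eta'/4$ and sum over the at most $4^K$ subrectangles. It follows that
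$$\tilde L_S:=L_S\,1_{\mathcal E_S}\,1_{S\text{ good}}\qquad\text{satisfies}\qquad \mathbb E_S\mathbb E\tilde L_S=1-o(1). \tag{F8}$$

### Step 4: Bound the second moment

Let $S,S'$ be independent and uniform. Suppose they share $i$ rows and $j$ columns, and put $r=i+j$. A given value of $r$ has probability at most $\binom{2K}r(K/n)^r$.

**Step 4.a: Small overlaps.** We have $\tau\kappa\to0$ and $\tau=O(\ln n)$. By Lemma 6(b),
$$\mathbb E[\tilde L_S\tilde L_{S'}]\le\mathbb E[L_SL_{S'}]\le\exp\big(o(1+r)+C_1r^2\ln n/K\big),$$
where $C_1\ge1$ does not depend on $\eta'$. The case $r=0$ therefore contributes at most $1+o(1)$.

Put $\eta=1/(4C_1)$. The range $1\le r\le\eta K$ contributes at most
$$\sum_{1\le r\le\eta K}\Big(\frac{CK^2}{rn}\,n^{C_1r/K}\Big)^r.$$
The expression in parentheses is log-convex in $r$, so it is largest at an endpoint. At $r=1$ it is $O(K^2/n)$, because $K\gg\ln n$. At $r=\eta K$ it is $O(Kn^{-3/4})$. Both tend to zero, so the sum is $o(1)$.

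**Step 4.b: Large overlaps.** Let $r>\eta K$ and choose $\eta'=\varepsilon\eta/2$. On $\mathcal E_S$, bound the factors of $F_S$ indexed by $S\cap S'$ using the truncation. The remaining factors of $F_SF_{S'}$ involve distinct pairs, and each has binomial mean one. Applying Lemma 6(a) to their product and to the two normalizing constants gives
$$\mathbb E[\tilde L_S\tilde L_{S'}]\le\exp\big(\tfrac12\theta^2s\,ij+\eta'\Gamma+o(\Gamma)\big).$$
Since $2ij\le Kr$,
$$\tfrac12\theta^2s\,ij=2\theta^2\tau\,ij/K\le(1-\varepsilon)\,r\ln(n/K).$$
So this range contributes at most
$$\sum_{\eta K<r\le2K}4^K(K/n)^{\varepsilon r}e^{\eta'\Gamma+o(\Gamma)}\le e^{-\varepsilon\eta\Gamma/2+o(\Gamma)}=o(1).$$

### Step 5: Conclude

By (F8) and Step 4, $\mathbb E_S\tilde L_S$ has mean $1-o(1)$ and second moment at most $1+o(1)$. It therefore tends to $1$ in $L^1(\mu^T)$. By (F8) the same holds for $\mathbb E_SL_S$. This is the total variation claim.

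For recovery, put $u_z=\mathbb E_S[\tilde L_S1_{z\in V(S)}]$. The terms with $r\ge1$ in Step 4 sum to $o(1)$, so
$$\sum_z\mathbb Eu_z^2=\mathbb E_{S,S'}\big[r\,\mathbb E[\tilde L_S\tilde L_{S'}]\big]=o(K).$$
Let $\hat I$ be any estimator with $|\hat I|\le2K$. By (F8) and Cauchy–Schwarz, its expected number of planted nodes is at most
$$\mathbb E\sum_{z\in\hat I}u_z+o(K)\le\Big(2K\sum_z\mathbb Eu_z^2\Big)^{1/2}+o(K)=o(K).\qquad∎$$
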